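# Global Convergence of Factorized Multi-Agent Q-Learning Requires the Complete IGM Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Value factorization makes cooperative Q-learning scalable by restricting the joint value function. Wang et al. showed that multi-agent fitted Q-iteration can diverge with linear factorization, and that it converges globally given the complete Individual-Global-Max (IGM) class and data on every joint action. We determine how far these two hypotheses can be weakened. The class cannot be weakened at all: for every discount factor above $1/3$, every incomplete factorization class oscillates on some fully observed task with decentralized data. The constant $1/3$ is optimal for every number of agents and actions, and the class of QMIX oscillates at every positive discount factor. Coverage can be reduced, but it must remain exponential even when the optimal value function is exactly additive. We find the exact exponent and attain it with a convergent fitted iteration.

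## 1 Introduction

A team of $n$ agents with $m$ actions each has $m^n$ joint actions. Factorized Q-learning avoids this large table by fitting a structured function. Examples are sums of individual utilities (VDN [2]), monotonic mixtures (QMIX [3]), coordination graphs [4] and low-rank tensors [5]. QPLEX [6] instead represents every function that satisfies the IGM principle.

Wang et al. [1] introduced Factorized Multi-Agent Fitted Q-Iteration (FMA-FQI) and analyzed the two ends of this range. With linear factorization, they gave a task that diverges for discount factors $\gamma>4/5$. With the complete IGM class and full data coverage, they proved global convergence [1, Theorem 3]. They left the intermediate classes to future work. One might hope that some scalable class, or some small dataset, keeps the guarantee.

Our contributions are as follows.

1. We prove a converse to their theorem. For $\gamma>1/3$, the complete class is the **only** factorization class for which FMA-FQI always converges, even if convergence to a suboptimal limit is accepted.
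2. We show that $1/3$ is optimal for all $n,m\ge2$. For incomplete classes that can represent the indicator of a joint action, including that of QMIX, the threshold drops to $0$.
3. We determine, up to a polynomial factor, how many joint actions an offline dataset must cover when $Q^*$ is additive. For binary actions the answer is $2^{n(1-H((1+\gamma)/2))}$, where $H$ is binary entropy.

## 2 Related Work

Earlier negative results concern particular architectures. Rashid et al. [7] observed that the QMIX projection can be non-unique, so its operator is not a contraction. The two projections in their example have the same maximum, so state values still converge there. Lee et al. [9] study the instability of nonlinear mixers through linearization and experiments, and Tao et al. [10] study suboptimal stable points. Dou et al. [8] bound the error of multi-agent fitted Q-iteration. We know of no earlier necessary condition for convergence that covers all architectures.

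Non-expansion is a classical sufficient condition for convergence [11, 12]. Expansive approximators or backups are known to cause divergence or multiple fixed points in examples [11, 13]. In our setting only the *maximum* of the fitted function is fed back, so a poor fit could still give a stable backup. Our main task is to rule this out.

For offline learning with specially constructed linear features, Zanette [14] proved exponential lower bounds that hold for every data distribution. Section 6 uses his idea that bootstrapping can hide information in a small cap. We apply it to the fixed additive class and obtain matching exponents.

## 3 Notations and Preliminaries

### 3.1 Factorized Multi-Agent Fitted Q-Iteration

We use finite multi-agent MDPs (MMDPs), the fully observed special case of the model in [1]. There are $n\ge2$ agents with action set $\mathcal A=\{1,\dots,m\}$, $m\ge2$. The joint action set is $\mathbf A=\mathcal A^n$, and $\gamma\in(0,1)$. We write $e_a$ for the indicator of a joint action $a$. A function is *additive* if it has the form $\sum_i f_i(a_i)$.

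A *decentralized data policy* is a product distribution $\mu$ on $\mathbf A$ with full support, as in [1, Assumption 1]. Put $\|q\|_\mu^2=\sum_a\mu(a)q(a)^2$. Given a closed class $\mathcal C\subseteq\mathbb R^{\mathbf A}$, a *fit* of $y$ is any minimizer of $\|q-y\|_\mu$ over $q\in\mathcal C$.

With unlimited data, FMA-FQI sets $Q^{(t+1)}(s,\cdot)$ to a fit of

$$y^{(t)}(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^{(t)}(s'),\qquad V^{(t)}(s)=\max_aQ^{(t)}(s,a).$$

Each state is fitted separately, so factorization is the only source of error.

### 3.2 Factorization Classes

**Definition 1.** A closed set $\mathcal C\subseteq\mathbb R^{\mathbf A}$ is a *factorization class* if the following hold.

- **(F1) Free scale and bias.** If $q\in\mathcal C$, $\lambda\ge0$ and $\xi\in\mathbb R$, then $\lambda q+\xi\in\mathcal C$.
- **(F2) Free action labels.** If $q\in\mathcal C$ and $\phi_1,\dots,\phi_n:\mathcal A\to\mathcal A$ are arbitrary maps, then $a\mapsto q(\phi_1(a_1),\dots,\phi_n(a_n))$ is in $\mathcal C$.
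- **(F3) No ignored agent.** For each $i$, some $q\in\mathcal C$ depends on $a_i$.

The class is *complete* if $\mathcal C=\mathbb R^{\mathbf A}$.

On an MMDP, the complete class is the IGM class of [1]. Condition (F2) holds whenever actions enter through unconstrained tables, since table entries can be copied. After taking closures, the definition covers additive functions, monotonic mixtures, coordination graphs and hypergraphs, and bounded-rank tensors with a bias. It assumes neither convexity nor smoothness.

## 4 Oscillation of Expansive Backups

A *backup* is a map $F:\mathbb R^{\mathbf A}\to\mathbb R$ with $F(y+\xi)=F(y)+\xi$ for all constants $\xi$. It defines the iteration $V^{(t+1)}(s)=F(y^{(t)}(s,\cdot))$. In FMA-FQI, $F(y)$ is the maximum of a fit of $y$.

**Definition 2.** An iteration *oscillates* at discount $\gamma$ if there is $g>0$ with the following property. For every $\delta>0$, some finite MMDP has states $s^+,s^-$ such that, from every initialization with $|V^{(0)}(s^+)-V^{(0)}(s^-)|\ge\delta$, the difference $V^{(t)}(s^+)-V^{(t)}(s^-)$ takes each of the values $g$ and $-g$ infinitely often.

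Thus convergence fails outside an arbitrarily thin slab of initializations, with an amplitude that does not shrink with the slab.

**Proposition 1.** *Let $F$ be a backup with $F(y)=\max y$ whenever $y$ depends only on whether $a_1=1$. If $F$ is not $(1/\gamma)$-Lipschitz in $\|\cdot\|_\infty$, its iteration oscillates at discount $\gamma$.*

The proof builds a ring of amplifying layers and one inverting layer. It follows that a wrong value on a single matrix game already causes non-convergence at long horizons.

**Corollary 1.** *Let $F$ be a backup that returns $\max f$ for every additive $f$. Suppose that $|F(y)-\max y|\ge\eta(\max y-\min y)>0$ for some $y$. Then its iteration oscillates for every $\gamma>n/(n+2\eta)$.*

## 5 Multi-Agent Q-Learning with Incomplete Value Factorization

**Theorem 1.** *Let $\mathcal C$ be an incomplete factorization class and let $\gamma>1/3$. There is a decentralized data policy, the same in every state, with which FMA-FQI oscillates, however ties between fits are broken. The greedy action of some agent also changes infinitely often.*

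*If $\mathcal C$ contains the indicator of a joint action, the same holds for every $\gamma>0$.*

Together with [1, Theorem 3], this characterizes the globally convergent classes for $\gamma>1/3$. The constant cannot be lowered.

**Proposition 2.** *For all $n,m\ge2$, there is an incomplete factorization class with which FMA-FQI converges on every MMDP with $\gamma\le1/3$, for all decentralized data and all initializations.*

**Proof Idea.** Suppose the maximum of the fit is $K$-Lipschitz in the target, with $K<3$. We show that if the class can reward one action profile of any $k-1$ agents, then it can reward one profile of $k$ agents. Otherwise a two-dimensional section of the class would make the fitted maximum jump. By induction, the class contains every $e_a$. Making $a$ rare in the data then shows that the value at $a$ can be raised freely, and this generates every function.

**Richer Classes Can Be Less Stable.** Monotonic mixing represents $e_a(x)=\max\{0,\sum_i\mathbb 1[x_i=a_i]-n+1\}$ but not XOR. It therefore oscillates at every positive discount factor. By contrast, the proof of Proposition 2 shows that two-agent VDN always converges for $\gamma\le1/3$.

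**Remark on Assumptions.** The data policy in Theorem 1 may be far from uniform. Corollary 1 applies to prescribed data. For example, with uniform data the monotonic class has a fit with maximum $2$ for the game

$$\begin{pmatrix}3&0&0\\0&2&2\\0&2&2\end{pmatrix},$$

so it oscillates for $\gamma>3/4$ (Appendix B.4).

Oscillation cannot be strengthened to unbounded divergence in Theorem 1. The monotonic class is closed under clipping, so its fits stay within the range of their targets.

**Relation to Prior Work.** Idealized Weighted QMIX converges [7], but its regression weights depend on the current target. Theorem 1 concerns fixed data, as does [1, Theorem 3].

## 6 Multi-Agent Q-Learning with Incomplete Data Coverage

We now turn to the coverage hypothesis, in a setting that favors the learner. Each $Q^*(s,\cdot)$ is promised to be additive, so it has only $n(m-1)+1$ parameters.

An *offline learner of size $N$* chooses in advance, possibly at random, at most $N$ joint actions per state. It receives their exact rewards and transition probabilities. It then outputs a deterministic policy by any procedure, which may be randomized.

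Let

$$I(x)=x\ln(mx)+(1-x)\ln\frac{m(1-x)}{m-1}.$$

For $R\in[0,\ln m]$, write $\{x\in[0,1]:I(x)\le R\}=[\beta,\alpha]$. As $R$ grows, $(1+\gamma)\alpha-(1-\gamma)\beta$ increases continuously and strictly from $2\gamma/m$ to $1+\gamma$. Define $R_m(\gamma)\in(0,\ln m)$ as the value of $R$ at which

$$(1+\gamma)\alpha-(1-\gamma)\beta=2\gamma.\tag{1}$$

**Theorem 2.** *Fix $m$ and $\gamma$, and let $R=R_m(\gamma)$.*

*(a) For every offline learner of size $N\le e^{nR}/12$, there is a three-state MMDP with rewards in $[-1,1]$ and additive $Q^*$ on which its policy loses at least $\gamma/4$ with probability at least $1/3$.*

*(b) Suppose a backup returns $\max f$ for every additive $f$ and reads fewer than $e^{nR}/2$ entries of each target, possibly chosen adaptively. Then its iteration oscillates at discount $\gamma$.*

*(c) For all sufficiently large $n$, there are a set $D$ of $O(n^4e^{nR})$ joint actions and an additive fitting rule that reads only $D$. Its state values converge on every MMDP from every initialization, and $Q^{(t)}\to Q^*$ whenever $Q^*$ is additive.*

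For $m=2$, equation (1) gives $\alpha=(1+\gamma)/2$ and $\beta=(1-\gamma)/2$. At $\gamma=0.99$, about $2^{0.95n}$ of the $2^n$ joint actions are therefore necessary and sufficient. The rule in (c) is a linear program.

**Relation to Prior Work.** Becker et al. [15] use the counting argument behind (a) and (b) to show that norming sets for linear functions on the cube are exponentially large. Entropy thresholds for convex hulls of random cube vertices go back to [16]. The rule in (c) is McShane's Lipschitz extension [17] of the maximum.

## 7 Conclusion

The global guarantee of [1] has no scalable version within fixed-data least-squares iteration. Above $\gamma=1/3$, the class must be complete. At any positive discount factor, no offline algorithm avoids exponential coverage, even when linear factorization is exact.

**Algorithms with Memory.** Our results do not cover rules that choose data using the previous policy. Agent-by-agent value iteration [19] shows that such rules can converge with few evaluations, although possibly to a suboptimal policy.

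**Size of the Oscillation.** The amplitude in Theorem 1 depends on the class. We have not quantified it or the resulting loss in return.

## A Omitted Proofs in Section 4

### A.1 Proof of Proposition 1

The MMDP is a cycle of layers. Each layer has a plus state and a minus state, and all its transitions lead to the preceding layer. Write the preceding layer's values as $\bar V\pm d/2$. We call $d$ the layer's *input*, and the difference between its own two updated values its *output*.

**Amplifying layer.** Suppose $\rho>0$ and $\|y-y'\|_\infty\le\gamma\rho$. Give both states the reward function $(y+y')/2$. Under action $a$, the $\pm$ state moves to the preceding plus state with probability

$$\frac12\pm\frac{y(a)-y'(a)}{2\gamma\rho},$$

and otherwise to the preceding minus state. The two targets are

$$\frac{y+y'}2+\gamma\bar V\pm\frac d\rho\cdot\frac{y-y'}2.$$

Hence input $\pm\rho$ gives output $\pm(F(y)-F(y'))$.

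**Inverting layer.** Fix $\delta'>0$. If $a_1=1$, both states move to the preceding plus state. Otherwise they move to the preceding minus state. At the plus state, these two choices pay $-\gamma\delta'/2$ and $\gamma\delta'/2$ respectively. At the minus state, the rewards are reversed.

The updated values are $\gamma\bar V+\gamma|d\mp\delta'|/2$. Hence any input with $|d|\ge\delta'$ gives output $-\gamma\delta'\operatorname{sgn}d$.

**The cycle.** Choose $y,y'$ with $\|y-y'\|_\infty=\ell>0$ and $F(y)-F(y')=\Lambda\ell$, where $\gamma\Lambda>1$. Divide their segment into $j$ equal pieces. Some piece has endpoints $y_j,y_j'$ with

$$\|y_j-y_j'\|_\infty=\ell/j,\qquad g_j:=F(y_j)-F(y_j')\ge\Lambda\ell/j.$$

Fix $j_0\ge1/(\gamma\Lambda-1)$ and put $g=g_{j_0}$. For $j\ge j_0$ we have $\ell/j\le\gamma g_{j+1}$.

Given $\delta$, choose $j_1>j_0$ such that $\delta':=\ell/(\gamma^2j_1)<\min\{\delta,g\}$. Arrange the following layers in a cycle:

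- the inverting layer;
- an amplifying layer for $(y_{j_1},y'_{j_1})$, with $\rho=\gamma\delta'$;
- for $j=j_1-1,\dots,j_0$, an amplifying layer for $(y_j,y_j')$, with $\rho=g_{j+1}$.

Let $s^\pm$ be the states of the last layer. A difference $d$ there with $|d|\ge\delta$ returns after one circuit as $-g\operatorname{sgn}d$. Since $g>\delta'$, it changes sign on every later circuit. So does agent 1's preference at the inverting layer. ∎

### A.2 Ties Between Fits

**Lemma 1.** *Let $\mathcal C$ be a factorization class. Suppose that under $\mu$, some targets $y,y'$ have fits $p,p'$ with $|\max p-\max p'|>\|y-y'\|_\infty/\gamma$. Then FMA-FQI with $\mu$ oscillates under every tie-breaking rule.*

*Proof.* By (F3), for each $i$ some member of $\mathcal C$ differs on two joint actions that differ only in coordinate $i$. Use (F2) to freeze the other agents and to map agent $i$'s actions onto these two. By (F1),

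$$\mathcal C\text{ contains every function of a single agent's action that takes at most two values.}\tag{2}$$

Such functions are their own unique fits.

Move $y$ slightly toward $p$ and $y'$ slightly toward $p'$. Their fits become unique, and the strict inequality persists. By compactness, it then holds for all fits of all sufficiently nearby targets.

Almost every target has a unique fit. Indeed, squared distance to $\mathcal C$ is locally Lipschitz, and at a point of differentiability its gradient determines the fit. We can therefore translate $y$ and $y'$ by a common small vector so that all their rational convex combinations have unique fits. By (F1), so do all constant shifts of those combinations.

The signal followed in Appendix A.1 meets only these targets and those in (2). That proof therefore applies unchanged. ∎

### A.3 Proof of Corollary 1

Let $\omega=\max y-\min y$. If $F(y)\ge\max y+\eta\omega$, compare $y$ with the constant $\max y-\omega/2$. The Lipschitz constant of $F$ is at least $1+2\eta$.

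Otherwise $F(y)\le\max y-\eta\omega$. Let $a$ maximize $y$, and put $f(x)=\max y-\omega\,\#\{i:x_i\ne a_i\}$. Then $0\le y-f\le n\omega$. The additive function $f+n\omega/2$ is within $n\omega/2$ of $y$ and has maximum $\max y+n\omega/2$. The Lipschitz constant is thus at least $1+2\eta/n$.

In both cases it exceeds $1/\gamma$, and Proposition 1 applies. ∎

## B Omitted Proofs in Section 5

Call a closed class on a finite product set *$K$-regular* if, for every full-support product $\mu$, all fits $p,p'$ of all targets $y,y'$ satisfy

$$|\max p-\max p'|\le K\|y-y'\|_\infty.$$

The maximum of a fit is then a well-defined $K$-Lipschitz function $F_\mu(y)$, and $F_\mu(q)=\max q$ on the class. Throughout, $K\ge1$.

### B.1 Properties of Regular Classes

**Lemma 2.** *Let $\mathcal C$ be a nonempty $K$-regular class satisfying (F1), and fix a joint action $a$.*

*(i) If $e_a\in\mathcal C$, $q\in\mathcal C$ and $h>\max q$, then replacing $q(a)$ by $h$ gives a member of $\mathcal C$.*

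*(ii) If $e_a\notin\mathcal C$, then every $q\in\mathcal C$ satisfies*

$$q(a)\le\overline q+\kappa(\overline q-\underline q),\qquad\kappa=\frac{K-1}2,\tag{3}$$

*where $\overline q$ and $\underline q$ are the maximum and minimum of $q$ away from $a$.*

*Proof.* Let $\mu_j$ be product policies in which agent $i$ plays $a_i$ with probability tending to $0$ and is otherwise uniform. Then $\mu_j(a)/\mu_j(x)\to0$ for all $x\ne a$.

(i) Let $q^u$ be $q$ with its value at $a$ replaced by $u$, and put $u^*=h+K\|q\|_\infty>0$. We have

$$F_{\mu_j}(q)<h,\qquad F_{\mu_j}(q^{u^*})\ge F_{\mu_j}(u^*e_a)-K\|q\|_\infty=h.$$

So for some $u_j\in[q(a),u^*]$, the target $q^{u_j}$ has a fit $p_j$ with maximum $h$. Comparing its loss with that of $q$ gives

$$\sum_{x\ne a}\mu_j(x)(p_j(x)-q(x))^2\le\mu_j(a)(u^*-q(a))^2.$$

Thus $p_j\to q$ away from $a$, and eventually $p_j(a)=h$. Closedness gives $q^h\in\mathcal C$.

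(ii) Let $p_j$ be a fit of $q(a)e_a$. Comparison with $0\in\mathcal C$ shows that $p_j$ is bounded and tends to $0$ away from $a$. Every limit point is a multiple of $e_a$ in $\mathcal C$, hence a nonpositive multiple. Therefore $F_{\mu_j}(q(a)e_a)\to0$.

Regularity now gives $q(a)\le\max q\le K\max_{x\ne a}|q(x)|$. Apply this to $q-(\overline q+\underline q)/2$. ∎

The next lemma adapts a standard connectedness argument for continuous metric projections (see [18]).

**Lemma 3.** *If $\mathcal C$ is $K$-regular and $B$ is a closed $\|\cdot\|_\mu$-ball for a full-support product $\mu$, then $\{\max q:q\in\mathcal C\cap B\}$ is an interval.*

*Proof.* Let $z$ be the center of $B$, let $q\in\mathcal C\cap B$, and let $y$ lie on the segment from $q$ to $z$. Any fit $p$ of $y$ satisfies

$$\|p-z\|_\mu\le\|q-y\|_\mu+\|y-z\|_\mu=\|q-z\|_\mu,$$

so $p\in B$. By continuity of $F_\mu$, every value between $\max q$ and $F_\mu(z)$ is attained on $\mathcal C\cap B$. ∎

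**Lemma 4.** *Let $\mathcal C$ be a factorization class. Fix a joint action $a$ and a set $J$ of agents. Define $\chi(x)=(\mathbb 1[x_i=a_i])_{i\in J}$ and*

$$\mathcal C'=\{q\in\mathbb R^{\{0,1\}^J}:q\circ\chi\in\mathcal C\}.$$

*Let $\mu'$ be the image of a decentralized $\mu$ under $\chi$. If $p$ is a $\mu'$-fit of $y$ in $\mathcal C'$, then $p\circ\chi$ is a $\mu$-fit of $y\circ\chi$ in $\mathcal C$. In particular, $\mathcal C'$ is $K$-regular whenever $\mathcal C$ is.*

*Proof.* Make the following draws independently. For $i\in J$, represent the bit $1$ by $a_i$ and the bit $0$ by a draw from $\mu_i(\cdot\mid x_i\ne a_i)$. For $i\notin J$, freeze the action at a draw from $\mu_i$.

Substituting these actions into any $q\in\mathcal C$ gives a random $q'\in\mathcal C'$, by (F2). Since $\mu$ is a product,

$$\|q-y\circ\chi\|_\mu^2=\mathbb E\|q'-y\|_{\mu'}^2\ge\|p-y\|_{\mu'}^2=\|p\circ\chi-y\circ\chi\|_\mu^2.$$

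Every full-support product $\mu'$ arises in this way, which gives the last claim. ∎

### B.2 Adding One Agent

**Lemma 5.** *Let $\mathcal C\subseteq\mathbb R^{\{0,1\}^k}$, $k\ge2$, be $K$-regular with $K<3$ and satisfy (F1). Put*

$$a=(1,1,1,\dots,1),\quad b=(0,1,1,\dots,1),\quad c=(1,0,1,\dots,1).$$

*If $e_a+e_b$ and $e_a+e_c$ are in $\mathcal C$, then $e_a\in\mathcal C$.*

*Proof.* Suppose $e_a\notin\mathcal C$. Then (3) holds with $\kappa<1$.

For $W\ge1$, give $x$ the weight $W^{\#\{i\ge2:\,x_i=0\}}$, and call the resulting norm $\|\cdot\|_W$. These weights are proportional to a product distribution, so Lemma 3 applies. The points $a$ and $b$ have weight $1$, the point $c$ has weight $W$, and all other points have weight at least $W$.

**Step 1: if $\theta e_a-e_b\in\mathcal C$, then $\theta\le-1$.**

Consider the closed planar cone $\Phi=\{(u,v):ue_a+ve_b\in\mathcal C\}$. Suppose the claim fails. Let $\theta$ and $\sigma$ be maximal such that $(\theta,-1)$ and $(\sigma,1)$ lie in $\Phi$. By (3) and the hypothesis, they exist and satisfy

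$$-1<\theta\le\kappa<1\le\sigma.$$

The cone $\Phi$ lies in $\{u\le\max(\sigma v,-\theta v)\}$. Since $\sigma+\theta>0$, the complement of this region is a convex wedge of angle less than $\pi$. Inscribe a closed disc that touches the sides of the wedge at their unit vectors

$$\frac{(\sigma,1)}{\sqrt{1+\sigma^2}},\qquad\frac{(\theta,-1)}{\sqrt{1+\theta^2}}.$$

The disc meets $\Phi$ in exactly these two points. The first represents a function with maximum at least $1/\sqrt2$, and the second a function with maximum below $1/\sqrt2$. Fix $h$ strictly between the two maxima.

Take the $\|\cdot\|_W$-ball with the same radius and center as the disc, extending the center by zero. By Lemma 3, it contains some $q_W\in\mathcal C$ with maximum $h$. As $W\to\infty$, a subsequence converges to a function that vanishes away from $a,b$. This limit is a point of $\Phi$ in the disc with maximum $h$, a contradiction.

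**Step 2: an improvement step.** Fix $\tau\in(\kappa,1)$ and define

$$\Psi=\{(u,v):u\ge1,\ v\le1,\ ue_a+ve_b+e_c\in\mathcal C\}.$$

We claim that

$$(u,v)\in\Psi,\ v<1\quad\Longrightarrow\quad(u+\tau(1-v),v')\in\Psi\text{ for some }v'.\tag{4}$$

Put $p=ue_a+ve_b+e_c$ and $h=u+\tau(1-v)$. For large $T$, let $W=T^{5/2}$. Consider the ball through $p$ with center $p+T^2(e_a-\tau e_b)$. It consists of those $q$ with

$$\|q-p\|_W^2\le2T^2\bigl[q(a)-u-\tau(q(b)-v)\bigr].\tag{5}$$

At $q=T(e_a+e_b)$, the left side is $O(T^{5/2})$ and the right side is asymptotic to $2(1-\tau)T^3$. So for large $T$, the ball contains members of $\mathcal C$ with maxima $u$ and $T$. By Lemma 3, it contains some $q_T\in\mathcal C$ with maximum $h$.

From (5) and $q_T(a)\le h$ we get

$$q_T(b)\le1,\qquad u+\tau(q_T(b)-v)\le q_T(a)\le h,$$

$$(q_T(x)-p(x))^2\le2T^{-1/2}(1-q_T(b))\qquad(x\ne a,b).$$

Suppose $q_T(b)\to-\infty$ along a sequence $T\to\infty$. Then $q_T/|q_T(b)|$ has a limit point $\theta e_a-e_b\in\mathcal C$ with $\theta\in[-\tau,0]$. This contradicts Step 1.

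Hence $q_T$ stays bounded. A limit point $q\in\mathcal C$ agrees with $p$ away from $a,b$, and has $q(b)\le1$ and maximum $h>1$. Thus $q(a)=h$, which proves (4).

**Step 3: the contradiction.** The set $\Psi$ is closed and contains $(1,0)$. On $\Psi$, inequality (3) gives $1\le u\le1+\kappa(1+|v|)$. If $v$ were unbounded below, dividing by $|v|$ and passing to a limit would again contradict Step 1. So $\Psi$ is compact.

Let $(u^*,v^*)$ maximize $u$ over $\Psi$. By (4), $v^*=1$, and then (3) gives $u^*\le1+\kappa$. But (4) applied to $(1,0)$ gives $u^*\ge1+\tau>1+\kappa$. ∎

### B.3 Proof of Theorem 1

By Lemma 1, it suffices to show that $\mathcal C$ is not $K$-regular for $K=1/\gamma$. Suppose it is.

We first show that $\mathcal C$ contains every $e_a$. If it contains one indicator, this follows from (F2). Otherwise we are in the case $\gamma>1/3$, so $K<3$. Fix $a$. We show by induction on $|J|$ that

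$$x\mapsto\mathbb 1[x_i=a_i\text{ for all }i\in J]$$

belongs to $\mathcal C$. The case $|J|=1$ is (2).

For $|J|\ge2$, the class $\mathcal C'$ of Lemma 4 is closed, is $K$-regular and satisfies (F1). Remove the first or the second agent from $J$. The induction hypothesis for these two sets supplies the two functions required by Lemma 5, and that lemma completes the step. Taking $J$ to be all agents gives $e_a\in\mathcal C$.

Now let $y$ have distinct entries. Start from a constant below $\min y$, and raise its entries to those of $y$ in increasing order of value. By Lemma 2(i), every step stays in $\mathcal C$. Such functions $y$ are dense, so $\mathcal C$ is complete, a contradiction.

The claim about greedy actions follows from the inverting layer in Appendix A.1. ∎

### B.4 Proposition 2 and the Monotonic Example

*Proof of Proposition 2.* Write $w=(a_3,\dots,a_n)$, and take all functions $f_1(a_1,w)+f_2(a_2,w)$. This is an incomplete factorization class. Under product data, the fit is

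$$\mathbb E[y\mid a_1,w]+\mathbb E[y\mid a_2,w]-\mathbb E[y\mid w].$$

Indeed, the residual has zero conditional mean given $(a_1,w)$ and given $(a_2,w)$. This is the two-agent formula of [1], applied for each $w$.

The coefficients of the fit at $a$, as a linear function of $y$, have absolute sum

$$1+2(1-\mu_1(a_1))(1-\mu_2(a_2))<3.$$

There are finitely many states and actions, so the update is a sup-norm contraction for $\gamma\le1/3$. ∎

*The monotonic example.* By Lemma 4, we may merge actions 2 and 3. The four resulting cells have targets $(3,0,0,2)$ and weights $(1,2,2,4)$. Isotonic regression for each ordering of the actions gives:

| Agents ranking action 1 first | Fitted values | Loss |
|---|---|---|
| Both | $(3,1,1,1)$ | $8$ |
| One (up to symmetry) | $(11/7,11/7,0,11/7)$ | $54/7$ |
| Neither | $(3/5,3/5,3/5,2)$ | $36/5$ |

The last row has the smallest loss, and its maximum is $2$. The comparison in Appendix A.3 with $\eta=1/3$, followed by Lemma 1, gives oscillation for $\gamma>3/4$.

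## C Omitted Proofs in Section 6

Let $\alpha,\beta$ satisfy (1), and put $\nu=(\alpha+\beta)/2$. Since $\beta\le1/m$,

$$\frac{\alpha-\beta}2=\gamma(1-\nu),\qquad\nu\le\frac34.\tag{6}$$

For $z\in\mathbf A$, define the additive function $f_z(a)=\frac1n\#\{i:a_i=z_i\}$ and the band $B_z=\{a:\beta\le f_z(a)<\alpha\}$.

If $z$ is uniform and $a$ is fixed, then $nf_z(a)$ is binomial with parameters $n$ and $1/m$. Chernoff's bound gives

$$\Pr[a\notin B_z]\le2e^{-nR}.\tag{7}$$

When $\beta=0$, the lower tail is empty.

### C.1 Proof of Theorem 2(a)

We define an MMDP $M_{z,i}$ for each $z\in\mathbf A$ and $i\in\{1,2\}$. At the initial state $s_0$, the reward is zero. The process moves to $s_1$ if $a_1=1$ and to $s_2$ otherwise.

At either of $s_1,s_2$, an action $a\in B_z$ stays in place with probability

$$\frac12+\frac{f_z(a)-\nu}{2\gamma(1-\nu)},$$

which lies in $[0,1]$ by (6). An action outside $B_z$ stays with probability $1/2$. The remaining probability goes to the other of these two states.

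Prescribe $Q(s_i,\cdot)=f_z$ and $Q(s_{3-i},\cdot)\equiv\nu$, with maxima $V(s_i)=1$ and $V(s_{3-i})=\nu$. Define the rewards at these states by $r=Q-\gamma PV$, which lies in $[-1,1]$. The Bellman equation holds by construction, so these are the optimal values. Thus $Q^*$ is additive at all three states.

For $a\in B_z$, substitution gives the same reward at both states:

$$r(s_1,a)=r(s_2,a)=\frac{f_z(a)+\nu-\gamma(1+\nu)}2.$$

Therefore $M_{z,1}$ and $M_{z,2}$ differ only in rewards outside $B_z$.

Draw $z$ and $i$ uniformly and independently. By (7), all actions chosen at $s_1$ and $s_2$ lie in $B_z$ with probability at least $1-4Ne^{-nR}\ge2/3$. On that event the data are independent of $i$. The learner then chooses the wrong successor of $s_0$ with probability $1/2$, and loses at least $\gamma(1-\nu)\ge\gamma/4$.

Some fixed pair $(z,i)$ therefore has failure probability at least $1/3$. ∎

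### C.2 Proof of Theorem 2(b)

Let $D$ be the set of entries read on the zero target. It is nonempty, since $F$ is not constant. By (7), $D\subseteq B_z$ for some $z$. Put $\alpha'=\max_Df_z<\alpha$ and $f=f_z-(\alpha'+\beta)/2$.

Let $y$ equal $0$ on $D$ and $f$ elsewhere. The backup reads the same entries and sees the same values on $y$ as on $0$, so $F(y)=0$. By (6),

$$\|f-y\|_\infty\le\frac{\alpha'-\beta}2<\gamma(1-\nu)<\gamma\max f=\gamma(F(f)-F(y)).$$

Proposition 1 applies. ∎

### C.3 Proof of Theorem 2(c)

Write $\|f\|_D=\max_{a\in D}|f(a)|$ and $\gamma'=\gamma+1/(4n)$. Implied constants depend only on $m$ and $\gamma$.

**Lemma 6.** *For large $n$, there is a set $D$ of size $O(n^4e^{nR})$ such that $\|f\|_D\ge\gamma'\|f\|_\infty$ for every additive $f$.*

*Proof.* Let $k=\lceil\alpha n\rceil+1$ and $l=\lfloor\beta n\rfloor$. Since $\alpha<1$, we have $k\le n$ for large $n$. Let $S_j(z)$ be the set of joint actions that agree with $z$ in exactly $j$ coordinates.

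The mean of $f=\sum_if_i$ over $S_j(z)$ is

$$\bar f_j=\frac jnf(z)+\Bigl(1-\frac jn\Bigr)\sum_i\frac1{m-1}\sum_{x\ne z_i}f_i(x).$$

Hence $(n-l)\bar f_k-(n-k)\bar f_l=(k-l)f(z)$. By (1), $(k-l)-\gamma(2n-k-l)\ge1$. Therefore

$$\max\{|\bar f_k|,|\bar f_l|\}\ge\frac{k-l}{2n-k-l}|f(z)|\ge\Bigl(\gamma+\frac1{2n}\Bigr)|f(z)|.\tag{8}$$

The uniform probability of $S_j(z)$ is at least $e^{-nI(j/n)}/(n+1)$. For $j\in\{k,l\}$, we have $nI(j/n)\le nR+O(1)$. This holds because $I$ is smooth on $(0,1)$, and because $l=0$ when $\beta=0$. So each of these at most $2m^n$ sets has probability at least some $p=\Omega(e^{-nR}/n)$.

Draw an infinite sequence of independent uniform joint actions, and let $D$ consist of the first $\lceil2T/p\rceil$ of them. Fix one of the sets $S_j(z)$.

- By Chernoff's bound, these draws hit the set at least $T$ times, except with probability $e^{-T/4}$.
- The first $T$ hits of the infinite sequence are independent and uniform on the set. By Hoeffding's inequality, their frequency of a given event $\{a_i=x\}$ is within $1/(4nm)$ of its mean, except with probability $2e^{-T/(8n^2m^2)}$.

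For a suitable $T=O(n^3)$, a union bound gives a realization in which all these events hold for every set, every $i$ and every $x$.

Center each $f_i$ at the midpoint of its range. The empirical mean of $f$ over the first $T$ hits then differs from $\bar f_j$ by at most

$$\frac1{4n}\sum_i\frac{\max f_i-\min f_i}2=\frac{\max f-\min f}{8n}\le\frac{\|f\|_\infty}{4n}.$$

Each empirical mean has absolute value at most $\|f\|_D$. Applying (8) at a maximizer $z$ of $|f|$ proves the lemma. ∎

Put $K=1/(\gamma+1/(8n))$, so that $\gamma K<1<\gamma'K$. Define

$$F(y)=\min_{f\text{ additive}}\bigl\{\max f+K\|y-f\|_D\bigr\}.\tag{9}$$

Since $\max f=\sum_i\max f_i$, this is a linear program. Lemma 6 makes the objective coercive in $f$, so a minimizer exists. The fitting rule takes a minimizer $f$ and returns the additive function $f+K\|y-f\|_D$, whose maximum is $F(y)$.

The map $F$ is an infimum of $K$-Lipschitz functions. The state-value update is therefore a $\gamma K$-contraction on every MMDP.

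Finally, let $q$ be additive and put $\varepsilon=\|y-q\|_D$. By Lemma 6, the objective in (9) at any $f$ is at least

$$\max q+(\gamma'K-1)\|f-q\|_\infty-K\varepsilon.$$

At $f=q$, it equals $\max q+K\varepsilon$. It follows that $F(q)=\max q$, and that every minimizer lies within $2K\varepsilon/(\gamma'K-1)$ of $q$.

If $Q^*$ is additive, the first fact shows that $V^*$ is the fixed point of the contraction. Hence $y^{(t)}\to Q^*$, and the second fact gives $Q^{(t)}\to Q^*$. ∎
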